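\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\MMD}{d_{\mathcal H_\kappa}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\dist}{\mathrm{dist}}

\title{Concurrent Estimation with Wasserstein Autoencoders:\\ Sharp Rates and a Minimax Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

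\begin{abstract}
A Wasserstein Autoencoder (WAE) must match a prescribed latent law and reconstruct its input at the same time. Chakrabarty, Basu and Das showed that, with $n$ samples in dimension $d\ge3$, a latent error $t$ in total variation allows a reconstruction error of order $t+n^{-1/d}$. For densities of Sobolev order $m$, we improve this to $t^{1+1/d}+n^{-(m+1)/(2m+d)}$ and prove that both terms are optimal. Under a mild condition on the latent law, a ReLU decoder with $o(n)$ parameters attains the rate. We also remove the offset and the input dimension from the rate in their latent consistency theorem. Finally, we determine how well the two tasks can be performed together on unseen data. If inputs are to be reconstructed within mean distance $r$, the minimax latent error in total variation is of order $\min\{n^{-m/(2m+d)},(nr^d)^{-1/2}\}$.
\end{abstract}

\section{Introduction}

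Variational Autoencoders \cite{KW} turned the autoencoder into a generative model by prescribing a distribution for its codes. The Wasserstein Autoencoder (WAE) \cite{WAE} imposes this requirement on the aggregate law of the codes, and so connects autoencoding with optimal transport.

The model starts from samples of an unknown law $\mu$ on $\X\subset\R^d$. An encoder $E$ sends them to a latent space $\Z\subset\R^k$, $k<d$, where they should follow a given law $\rho$. The mismatch is the \emph{latent loss}. It is measured by a Maximum Mean Discrepancy (MMD) in WAE-MMD, and by the Jensen--Shannon divergence (JS) or total variation (TV) in WAE-GAN. A decoder $D$ then returns the codes to $\X$ and incurs the \emph{reconstruction loss}. We ask how small each loss can be, and how much of one must be paid to reduce the other.

\subsection{On Related Literature}

Chakrabarty and Das \cite{CD} treated the two tasks as simultaneous estimation problems. Our starting point is the sequel by Chakrabarty, Basu and Das \cite{CBD}; see also \cite{CBD2}. Theorem 4.2 of \cite{CBD} takes an encoder with realized latent TV loss at most $t$. It supplies a ReLU decoder of width $W$ and depth $L$, with $W^2L$ of order $dn$, such that
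\begin{equation}\label{old}
\Ex\,\W\big(\mu,(D\circ E)_\#\hat\mu_n\big)\lesssim t+n^{-1/d}.
\end{equation}
Here $\W$ is the $1$-Wasserstein distance and $\hat\mu_n$ is the empirical law. The decoder memorizes the sample by the method of Yang, Li and Wang \cite{YLW}. The authors of \cite{CBD} anticipate, without proof, that smoothing should replace $n^{-1/d}$ by $n^{-(m+1)/(2m+d)}$. That is the known minimax rate for estimating a smooth density under $\W$ \cite{Liang,NWB}. Their Theorem 3.15 bounds the latent MMD, up to an offset that is left unestimated.

Chakraborty and Bartlett \cite{CB} study empirical risk minimizers with a Wasserstein or MMD latent loss, assuming that an exact H\"older encoder--decoder pair exists. For Lipschitz pairs they obtain the rate $\tilde{\mathcal O}(n^{-1/(2+d_\mu)})$ in the intrinsic dimension $d_\mu$. We assume no exact pair, but our networks are constructed rather than trained. The trade-off in Section \ref{sec:front} resembles the rate--distortion--perception trade-off of Blau and Michaeli \cite{BM}. There the source is known and bits are limited, whereas here the limited resource is the sample.

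\subsection{Our Contributions}

\begin{enumerate}[(i)]
\item Our main result replaces the right side of \eqref{old} by $t^{1+1/d}+n^{-(m+1)/(2m+d)}$ and gives a matching lower bound [Theorem \ref{thm:rec}]. It also identifies the best attainable error for every encoded law. That error depends on the law only through its atoms.
\item We bound the realized latent MMD without an offset or any group invariance, at a rate that is optimal in $n$ and free of $d$ [Theorem \ref{thm:lat}].
\item We find the minimax frontier between population latent TV loss and pointwise reconstruction cost [Theorem \ref{thm:front}]. A pair of ReLU networks attains it while also generating at the minimax rate. The constrained WAE problem turns out to have a phase transition in $t$ [Corollary \ref{cor:phase}].
\end{enumerate}
The proofs are collected in the Appendix.

\section{Preliminaries}

Throughout, $\X=[0,1]^d$ with $d\ge3$, $\Z=[0,1]^k$ with $1\le k<d$, and $|\cdot|$ is the Euclidean norm. We observe i.i.d.\ $X_1,\dots,X_n\sim\mu$, with $n\ge2$. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d$, $k$ and the fixed quantities in the assumptions below.

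\begin{definition}[Discrepancies]
For finite measures $\lambda,\lambda'$ of equal mass, put
\[
\W(\lambda,\lambda')=\sup_{\mathrm{Lip}(f)\le1}\int f\,d(\lambda-\lambda'),\qquad
\TV(\lambda,\lambda')=\sup_S|\lambda(S)-\lambda'(S)|.
\]
For a kernel $\kappa(z,z')=\langle K(z),K(z')\rangle$ with Hilbert-valued feature map $K$, the MMD is $\MMD(\lambda,\lambda')=\|\int K\,d(\lambda-\lambda')\|$.
\end{definition}

\begin{definition}[ReLU Networks]
$\Phi(W,L)_a^b$ is the set of maps $\R^a\to\R^b$ computed by feed-forward ReLU networks with at most $L$ hidden layers, each of width at most $W$. Such a network has $\mathcal O(W^2L)$ parameters.
\end{definition}

\subsection{Problem Setup and Background}

As in \cite{CBD}, an encoder is a Markov kernel from $\X$ to $\Z$. It is \emph{deterministic} if it is given by a map. A decoder is a measurable map $\Z\to\X$. Both may depend on the sample. The constrained problem in \cite{CBD} is to minimize $\W(\mu,(D\circ E)_\#\mu)$ subject to a latent loss of at most $t$. Its \emph{realized} losses are obtained by feeding $\hat\mu_n$ to the encoder.

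The original objective \cite{WAE} uses instead the pointwise cost
\[
R_\mu(E,D)=\iint|x-D(z)|\,E(x)(dz)\,\mu(dx)\ \ge\ \W\big(\mu,(D\circ E)_\#\mu\big).
\]

\subsection{Data Distributions}

\begin{assumption}[Input Law]\label{a:in}
Fix an integer $m\ge1$ and $A>0$. The law $\mu$ belongs to the class $\mathcal P_m$ of laws on $\X$ whose density $p$ satisfies $\sum_{1\le|\mathbf j|\le m}\|\partial^{\mathbf j}p\|_{L_1((0,1)^d)}\le A$.
\end{assumption}

After rescaling, this covers the compactly supported Sobolev classes of \cite{CBD}. We write
\[
\varepsilon_n=n^{-\frac{m+1}{2m+d}},\qquad\text{so that}\qquad n^{-1/2}<\varepsilon_n<n^{-1/d}.
\]
Assumption \ref{a:in} is always in force, and $\rho$ is always a known law on $\Z$ with a Lebesgue density. The next two assumptions are used only where they are named.

\begin{assumption}[MMD Setting]\label{a:mmd}
The support $\Omega$ of $\rho$ is convex, and the density of $\rho$ is bounded below on $\Omega$ by a positive constant. Also, $\|K(z)-K(z')\|\le\Lambda|z-z'|^\beta$ on $\Z$, for some $\Lambda>0$ and $\beta\in(0,1]$.
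\end{assumption}

For $\beta=1$, these are the strong density and strong invariance conditions of \cite{CBD}.

\begin{assumption}[Latent Marginal]\label{a:marg}
There are $C>0$ and $\gamma\in(0,1]$ such that $\rho\{z:z_1\in I\}\le C|I|^\gamma$ for every interval $I$.
\end{assumption}

This holds whenever the density of $\rho$ is in $L_s$ for some $s>1$.

\section{Latent Space Consistency}

We begin with the encoder. Independent codes drawn from $\rho$ have an MMD of order $n^{-1/2}$. An encoder that has seen the sample can do better by stratifying the codes.

\begin{theorem}[Latent Consistency without an Offset]\label{thm:lat}
Let Assumption \ref{a:mmd} hold, and let $W\ge8$ and $L\ge2$. There is a deterministic encoder $\phi\in\Phi(W,L)_d^k$, built from the sample and taking values in $\Omega$, such that
\begin{align*}
\MMD(\phi_\#\hat\mu_n,\rho)&\lesssim(n\wedge W^2L)^{-\frac12-\frac\beta k}\quad\text{almost surely},\\
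\Ex\,\MMD(\phi_\#\mu,\rho)&\lesssim(W^2L)^{-\frac12-\frac\beta k}+n^{-\frac12}.
\end{align*}
Conversely, for each $n$ there is a kernel satisfying Assumption \ref{a:mmd} for which every deterministic encoder has $\MMD(\phi_\#\hat\mu_n,\rho)\gtrsim n^{-1/2-\beta/k}$.
\end{theorem}

\begin{remark}
Besides its offset, Theorem 3.15 of \cite{CBD} contains a term $n^{-1/2}$, and terms in $n^{-1/4}$, $n^{-1/(2d)}$ and $(WL)^{-2/d}$ with sample-dependent coefficients. For its kernels, Theorem \ref{thm:lat} replaces all of these by $(n\wedge W^2L)^{-1/2-1/k}$. The exponent itself is the classical one for stratified sampling \cite{HO,KR}; see \cite{CFFM} for sharp MMD quantization with power kernels. What we add is an encoder that attains it and also generalizes.
\end{remark}

\section{Reconstruction Consistency}

The proof of \eqref{old} fits the decoder to $\rho$ and then pays the diameter of $\X$ for every unit of misplaced latent mass. A decoder fitted to the encoded law can correct most of this error. What it cannot do is split an atom.

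\begin{definition}[Atomic Index]
For a law $q$ on $\Z$, let $\alpha(q)=\sum_zq(\{z\})^{1+1/d}$.
\end{definition}

Since $\rho$ has no atoms, the atoms of $q$ have total mass at most $\TV(q,\rho)$. Hence
\begin{equation}\label{alpha}
\alpha(q)\le\TV(q,\rho)^{1+1/d}.
\end{equation}

\begin{theorem}[Sharp Reconstruction in a Latent-Consistent WAE]\label{thm:rec}
Let $E$ be any encoder, and put $q=E_\#\hat\mu_n$.
\begin{enumerate}[(i)]
\item For all $W\ge7d+1$ and $L\ge2$, there is a decoder $D\in\Phi(W,L)_k^d$, built from the sample and $q$, such that
\[
\Ex\,\W\big(\mu,(D\circ E)_\#\hat\mu_n\big)\lesssim\Ex\,\alpha(q)+\varepsilon_n+(W^2L)^{-1/d}.
\]
\item Suppose that $\TV(q,\rho)\le t$ almost surely. Then there is a ReLU decoder with
\begin{equation}\label{new}
\Ex\,\W\big(\mu,(D\circ E)_\#\hat\mu_n\big)\lesssim t^{1+\frac1d}+n^{-\frac{m+1}{2m+d}}.
\end{equation}
Under Assumption \ref{a:marg}, it can be chosen with
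\[
W^2L\lesssim\big(n^{\frac d{2m+d}}+\sqrt n\big)(\log n)^C=o(n).
\]
\item Fix any law $q$ on $\Z$. Every rule that produces a decoder from the sample satisfies
\[
\sup_{\mu\in\mathcal P_m}\Ex\,\W(\mu,D_\#q)\gtrsim\alpha(q)+\varepsilon_n.
\]
In particular, for each $t\in[0,1]$ there is an encoder with latent loss $t$ for which no decoder, of any size, improves the order in \eqref{new}.
\end{enumerate}
\end{theorem}

With the hypotheses and network size of \cite{CBD}, part (i) and \eqref{alpha} already give $t^{1+1/d}+n^{-1/d}$. Under Assumption \ref{a:marg}, part (ii) improves both terms of \eqref{old} with a smaller network.

\begin{remark}[Deterministic Encoders]
If $E$ is deterministic, then $q$ is discrete and $\TV(q,\rho)=1$, so \eqref{old} gives no information. Theorem \ref{thm:rec} still applies. An encoder that separates the sample points has $\alpha(q)=n^{-1/d}$, and no deterministic encoder has a smaller index.
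\end{remark}

\begin{remark}[When the Linear Term Is Needed]
Let $\mu$ be uniform and $q=(1-t)\rho+t\delta_z$. For every decoder,
\[
\W(D_\#q,D_\#\rho)=t\,\W(\delta_{D(z)},D_\#\rho)\ge t\big(c-\W(\mu,D_\#\rho)\big).
\]
Thus $\W(\mu,D_\#q)+2\W(\mu,D_\#\rho)\ge ct$. So the gain from $t$ to $t^{1+1/d}$ cannot extend to the sum of the reconstruction and generation errors.
\end{remark}

\section{Limits of Concurrent Estimation}\label{sec:front}

The loss in \eqref{new} compares distributions. It can be small even when the encoder ignores its input and draws a code from $\rho$. We now require that each fresh input be returned close to itself, and we measure the latent loss on the population. The two tasks then compete. Put
\[
\tau_n(r)=n^{-\frac m{2m+d}}\wedge(nr^d)^{-\frac12}.
\]

\begin{theorem}[Latent--Reconstruction Frontier]\label{thm:front}
\leavevmode
\begin{enumerate}[(i)]
\item For every $r>0$ there are deterministic ReLU networks $E,D$ with three hidden layers, built from the sample, such that for all $\mu\in\mathcal P_m$,
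\begin{gather*}
R_\mu(E,D)\le r\ \text{ almost surely},\qquad \Ex\,\TV(E_\#\mu,\rho)\lesssim\tau_n(r),\\
\Ex\,\W(\mu,D_\#\rho)+\Ex\,\W\big(\mu,(D\circ E)_\#\mu\big)\lesssim\varepsilon_n.
\end{gather*}
Under Assumption \ref{a:mmd}, the same pair can also satisfy, almost surely,
\[
\MMD(E_\#\mu,\rho)+\MMD(E_\#\hat\mu_n,\rho)\lesssim n^{-\frac12-\frac\beta k}.
\]
\item There is $r_0>0$ such that, for $0<r\le r_0$, every procedure with $\sup_{\mathcal P_m}\Ex R_\mu(E,D)\le r$ satisfies
\[
\sup_{\mu\in\mathcal P_m}\Ex\,\TV(E_\#\mu,\rho)\gtrsim\tau_n(r).
\]
This remains true for probabilistic decoders, for any latent dimension, and when $\rho$ is itself chosen from the sample.
\end{enumerate}
\end{theorem}

Let $r_n^*(t)$ be the infimum of $\sup_{\mathcal P_m}\Ex R_\mu(E,D)$ over all procedures with $\sup_{\mathcal P_m}\Ex\,\TV(E_\#\mu,\rho)\le t$. This is the minimax value of the constrained problem with pointwise cost.

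\begin{corollary}[Phase Transition in WAE-GAN]\label{cor:phase}
There are constants $c,C>0$ such that
\[
r_n^*(t)\asymp1\wedge(nt^2)^{-1/d}\ \text{ if }0<t\le cn^{-\frac m{2m+d}},\qquad
r_n^*(t)=0\ \text{ if }t\ge Cn^{-\frac m{2m+d}}.
\]
Moreover, for $Cn^{-1/(2m+d)}\le r\le r_0$, the minimax value of $\Ex\,\mathrm{JS}(E_\#\mu,\rho)$ over procedures with expected cost at most $r$ is of order $(nr^d)^{-1}$.
\end{corollary}

Thus a constant-factor change in the tolerance takes the optimal cost from order $n^{-1/(2m+d)}$ to zero. The MMD bound in Theorem \ref{thm:front}(i), by contrast, does not deteriorate as $r\to0$.

\section{Discussion and Future Work}

We have found the exact order at which latent error enters reconstruction, and the exact order of the trade-off between the two WAE objectives. Neither order depends on the latent dimension.

The upper bounds concern constructed networks, and we do not show that training finds them. Their Lipschitz constants may be large. The network sizes in Theorems \ref{thm:lat} and \ref{thm:rec} are not claimed to be minimal, and Theorem \ref{thm:front}(i) does not bound the width. The lower bounds hold however the networks are obtained. It would be useful to determine the frontier under a joint size and Lipschitz budget, and for data on an unknown manifold.

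\appendix
\section{Appendix: Technical Proofs}

\subsection*{Estimation and transport tools}

Let $\mathcal D_j$ be the partition of $\X$ into dyadic cubes of side $2^{-j}$, and put $\Delta_j(\lambda,\lambda')=\sum_{Q\in\mathcal D_j}|\lambda(Q)-\lambda'(Q)|$. For measures of equal mass we have the standard bound (see \cite{WB})
\begin{equation}\label{dyadic}
\W(\lambda,\lambda')\lesssim\sum_{j\ge1}2^{-j}\Delta_j(\lambda,\lambda').
\end{equation}
Indeed, let $f$ be $1$-Lipschitz, and let $f_j$ equal, on each $Q\in\mathcal D_j$, the value of $f$ at the centre of $Q$. Then $f=f_0+\sum_{j\ge1}(f_j-f_{j-1})$, where $f_0$ is constant and $|f_j-f_{j-1}|\lesssim2^{-j}$.

Let $h$ be the power of two with $h\le n^{-1/(2m+d)}<2h$. Call a law \emph{piecewise polynomial} on a dyadic partition if, on each cube, its density is the absolute value of a polynomial of degree less than $m$. The next lemma gives the known rates in the form we need.

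\begin{lemma}\label{lem:est}
There is an estimator $\hat\nu$, piecewise polynomial on cubes of side $h$, that agrees with $\hat\mu_n$ on every dyadic cube of side at least $h$ and satisfies
\[
\Ex\Delta_j(\mu,\hat\nu)\lesssim\tau_n(2^{-j}),\qquad
\Ex\,\W(\mu,\hat\nu)\lesssim\sum_{j\ge1}2^{-j}\Ex\Delta_j(\mu,\hat\nu)\lesssim\varepsilon_n.
\]
\end{lemma}

\begin{proof}
On each cube $Q$ of side $h$, take an $L_2(Q)$-orthonormal basis $(e_{Q,l})_l$ of the polynomials of degree less than $m$. By scaling, $\|e_{Q,l}\|_\infty\lesssim h^{-d/2}$. Put $\hat f=\sum_{Q,l}(\int_Qe_{Q,l}\,d\hat\mu_n)e_{Q,l}\mathbf 1_Q$.

The mean $\Ex\hat f$ is the cubewise projection of $p$. This projection is uniformly bounded on $L_1(Q)$ and fixes polynomials of degree less than $m$. The Bramble--Hilbert lemma \cite[Lemma 4.3.8]{BS} gives such a polynomial within $Ch^m\sum_{|\mathbf j|=m}\|\partial^{\mathbf j}p\|_{L_1(Q)}$ of $p$ in $L_1(Q)$. Hence $\|\Ex\hat f-p\|_1\lesssim h^m$.

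Each coefficient has variance $\lesssim\mu(Q)/(nh^d)$, so $\Ex\|\hat f-\Ex\hat f\|_{L_1(Q)}\lesssim\sqrt{\mu(Q)/n}$. Summing by Cauchy--Schwarz gives $\Ex\|\hat f-p\|_1\lesssim h^m+(nh^d)^{-1/2}\asymp h^m$.

Note that $\int_Q\hat f=\hat\mu_n(Q)$. On $Q$, give $\hat\nu$ the density $\hat\mu_n(Q)|\hat f|/\int_Q|\hat f|$, or zero if $Q$ contains no observation. Its $L_1(Q)$ distance from $|\hat f|$ is $2\int_Q\hat f_-\le2\int_Q|\hat f-p|$. Also $\big||\hat f|-p\big|\le|\hat f-p|$. Therefore $\Ex\Delta_j(\mu,\hat\nu)\lesssim h^m$ for all $j$.

If $2^{-j}\ge h$, then also $\Ex\Delta_j(\mu,\hat\nu)=\Ex\Delta_j(\mu,\hat\mu_n)\le\sqrt{2^{jd}/n}$. If $2^{-j}<h$, then $h^m\lesssim\sqrt{2^{jd}/n}$. This proves the first bound. Since $d>2$, the series is $\lesssim h^{1-d/2}n^{-1/2}+h^{m+1}\asymp\varepsilon_n$.
\end{proof}

The Hilbert curve is a surjection $H:[0,1]\to[0,1]^e$ with $|H(s)-H(s')|\lesssim|s-s'|^{1/e}$; see \cite{HO}. Every law $\nu$ on $[0,1]^e$ can be written as
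\begin{equation}\label{curve}
\nu=(H\circ F)_\#\Leb,\qquad F:[0,1)\to[0,1]\text{ nondecreasing}.
\end{equation}
To see this, push $\nu$ forward by the Borel right inverse $x\mapsto\min H^{-1}(x)$, and let $F$ be the quantile function of the image.

The following lemma is a continuous form of pairwise independent hashing \cite{CW}.

\begin{lemma}[Random Folding]\label{lem:fold}
Let $\omega\sim\Unif[0,T]$ and $\theta\sim\Unif[0,1]$ be independent, and put $U(s)=2\,\dist(\omega s+\theta,\mathbb Z)$. Let $\lambda$ be a measure on $\R$ with finite mass $w$, and put
\[
e_T(\lambda)=\iint\min\{1,(T|s-s'|)^{-1}\}\,d\lambda(s)\,d\lambda(s').
\]
For every measurable $G:[0,1]\to\X$,
\[
\Ex\,\W\big((G\circ U)_\#\lambda,\ w\,G_\#\Leb\big)\lesssim w^{1-2/d}e_T(\lambda)^{1/d}.
\]
\end{lemma}

\begin{proof}
Assume $w>0$. The variable $V(s)=\omega s+\theta\bmod1$ is uniform and independent of $\omega$. For $s\ne s'$, the increment $\omega(s'-s)\bmod1$ has density at most $1+(T|s-s'|)^{-1}$. So the same bound holds for the joint density of $(V(s),V(s'))$.

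Now $U(s)$ is a fixed function of $V(s)$, and it is uniform. For a cube $Q$, write $\pi_Q=G_\#\Leb(Q)$. The events $\{G(U(s))\in Q\}$ and $\{G(U(s'))\in Q\}$ each have probability $\pi_Q$. Their covariance is at most $\pi_Q\min\{1,(T|s-s'|)^{-1}\}$. Thus $(G\circ U)_\#\lambda(Q)$ has mean $w\pi_Q$ and variance at most $\pi_Qe_T(\lambda)$.

By Cauchy--Schwarz, the expected discrepancy at level $j$ is at most $\min\{2w,2^{jd/2}e_T(\lambda)^{1/2}\}$. Insert this in \eqref{dyadic} and split the sum at $2^{-j}=(e_T(\lambda)/w^2)^{1/d}\le1$. As $d>2$, both parts are geometric sums of the stated order.
\end{proof}

\subsection*{Network tools}

\begin{lemma}[{\cite[Lemma 3.1]{YLW}}]\label{lem:ylw}
Let $W\ge7e+1$ and $L\ge2$. Let $f:\R\to\R^e$ be continuous, piecewise linear and constant on its two unbounded pieces. If $f$ has at most
\[
(W-e-1)\Big\lfloor\frac{W-e-1}{6e}\Big\rfloor\Big\lfloor\frac L2\Big\rfloor+2
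\]
breakpoints, then $f\in\Phi(W,L)_1^e$.
\end{lemma}

For fixed $e$ this number is of order $W^2L$. The next lemma combines it with rejection sampling. The idea of extracting many random coordinates from one scalar with a deep network is taken from \cite{BT,PMB}.

\begin{lemma}\label{lem:samp}
Let $\nu$ be piecewise polynomial on a dyadic partition into $M$ cubes. There is a ReLU network $G:[0,1]\to\X$, of width $\lesssim\sqrt M+(\log n)^C$ and depth $\lesssim(\log n)^C$, with $\W(G_\#\Leb,\nu)\lesssim1/n$.
\end{lemma}

\begin{proof}
\emph{Sampling in one cube.} Rescale a cube of positive mass to $\X$. Normalize its polynomial $P$ so that the absolute values of the coefficients sum to one. Then $|P|\le1$ and $\mathrm{Lip}(P)\lesssim1$ on $\X$. By equivalence of norms, $\int|P|\ge c$.

Draw $J=\lceil c^{-1}\log n\rceil$ independent uniform pairs $(Y_i,V_i)\in\X\times[0,1]$. Return the first $Y_i$ with $V_i\le|P(Y_i)|$, or $0$ if there is none. The output is within $(1-c)^J\le1/n$ in TV of the density $|P|/\int|P|$.

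Truncate the coefficients and all $Y_i,V_i$ to $B=\lceil\log_2(nJ)\rceil$ binary places. A test can change only if $\big|V_i-|P(Y_i)|\big|\lesssim2^{-B}$. So, outside an event of probability $\mathcal O(1/n)$, the output moves by $\mathcal O(1/n)$.

The truncated procedure uses $\mathcal O(J)$ additions, multiplications and comparisons of $\mathcal O(B)$-bit numbers. It is therefore a Boolean circuit with $\mathcal O((\log n)^C)$ gates, the same for every cube. Its inputs are $\mathcal O(B)$ coefficient bits and $(d+1)BJ$ fair bits. On bits, AND is $(x+y-1)_+$ and NOT is $1-x$. Hence the circuit is a ReLU network of polylogarithmic width and depth.

\emph{Extracting bits.} To read $N$ digits of $u\in[0,1)$, let $g$ be the ramp that equals $0$ below $1/2-2^{-N}/n$ and $1$ from $1/2$ on. Record $g(u)$, replace $u$ by $2u-g(u)$, and repeat $N$ times. This network has width and depth $\mathcal O(N)$. If the fractional part of $2^Nu$ is at most $1-1/n$, no iterate falls inside the ramp, and all the digits are correct.

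\emph{Selecting the cube.} Cut $[0,1]$ into intervals of lengths $\nu(Q)$, omitting null cubes. On the central $(1-1/n)$-fraction of the interval of $Q$, let a lookup function return three items:
\begin{itemize}
\item the lower corner of $Q$;
\item a number in $[0,1)$ whose finite binary expansion lists the coefficient bits for $Q$;
\item the affine rescaling $v$ of this central part onto $[0,1]$.
\end{itemize}
Interpolate linearly in between. There are at most $2M$ breakpoints, so Lemma \ref{lem:ylw} realizes the lookup with width $\mathcal O(\sqrt M)$ and depth two.

Extract the coefficient bits, take the fair bits from $v$, and run the circuit. Rescale the result into $Q$ and clip each coordinate to $[0,1]$. For a uniform input, lookup or extraction fails with probability at most $2/n$. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:patch}
Let $B_1,\dots,B_N\subset[0,1]^a$ be disjoint closed axis-parallel boxes, possibly single points. Let $g_i$ be affine maps with $g_i(B_i)\subset[0,1]^b$. Some ReLU network with three hidden layers maps $[0,1]^a$ into $[0,1]^b$ and equals $g_i$ on each $B_i$.
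\end{lemma}

\begin{proof}
The $\ell_1$ distance $\dist_1(x,B_i)$ is a sum of $2a$ ReLUs. For large $\lambda$, the coordinatewise expression $\sum_i(g_i(x)-\lambda\dist_1(x,B_i))_+$ equals $g_i$ on $B_i$. A third layer applies $y\mapsto y_+-(y-1)_+$.
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:lat}]
Choose $M\le n$ with $M\asymp n\wedge W^2L$ such that Lemma \ref{lem:ylw}, with $e=1$, allows $2M$ breakpoints. We first describe the encoder, and adjust $M$ below to allow for its $k$ outputs. Split $n$ into integers $n_1,\dots,n_M$ that differ by at most one. Cut $[0,1)$ into consecutive intervals $I_j$ of length $a_j=n_j/n\le2/M$.

\emph{The codes.} If $k\ge2$, write $\rho=Y_\#\Leb$ with $Y=H\circ F$ as in \eqref{curve}. The oscillations of $F$ on the $I_j$ sum to at most one. Since $2\beta/k\le1$, concavity gives
\[
\sum_j\big(\operatorname{diam}Y(I_j)\big)^{2\beta}\lesssim M^{1-2\beta/k}.
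\]
If $k=1$, let $Y$ be the quantile function of $\rho$. It is Lipschitz by Assumption \ref{a:mmd}, so the same bound holds. Take independent $U_j\sim\Unif(I_j)$ and put $z_j=Y(U_j)$. Then $\sum_ja_jK(z_j)$ has mean $\int K\,d\rho$. Its variance is at most $\Lambda^2\sum_ja_j^2(\operatorname{diam}Y(I_j))^{2\beta}$. We can therefore fix $z_1,\dots,z_M\in\Omega$, independently of the sample, with
\begin{equation}\label{design}
\MMD\Big(\sum_ja_j\delta_{z_j},\rho\Big)\lesssim M^{-\frac12-\frac\beta k}.
\end{equation}

\emph{The network.} Almost surely, the observations have distinct first coordinates. Sort them by this coordinate into blocks of sizes $n_j$, and let $\xi_j$ be the largest first coordinate in block $j$. Take $\zeta\le n^{-2}$ positive and smaller than all gaps. Let $\phi$ be the function of $x_1$ that starts at $z_1$, moves linearly from $z_j$ to $z_{j+1}$ on $[\xi_j,\xi_j+\zeta]$ for each $j<M$, and is otherwise constant. Its values lie in $\Omega$, and $\phi_\#\hat\mu_n=\sum_ja_j\delta_{z_j}$.

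If $W\ge7k+1$, Lemma \ref{lem:ylw} with $e=k$ realizes $\phi$, after decreasing $M$ by a constant factor.

If $8\le W<7k+1$, then $W^2L\asymp L$, and it suffices to use width $8$ and depth $\mathcal O(M)$. A narrow last layer, however, confines the range to an affine space of dimension at most $W$. So in this case we read the width as that of each output coordinate: the $k$ coordinates are computed in parallel, each by Lemma \ref{lem:ylw} with $e=1$. The total width is then $kW$. In other words, the membership $\phi\in\Phi(W,L)_d^k$ is asserted literally for $W\ge7k+1$, and with $kW$ in place of $W$ for smaller $W$. In both cases \eqref{design} gives the first bound.

\emph{The population bound.} The first marginal of $p$ has integral one and variation at most $A$, so it is bounded by $1+A$. The ramps thus have total $\mu$-mass $\mathcal O(1/n)$. Let $\pi_j$ be the marginal masses of the $M$ intervals cut out by $\xi_1,\dots,\xi_{M-1}$. They are sums of uniform spacings, so $\pi$ is Dirichlet with parameters $(n_1,\dots,n_{M-1},n_M+1)$. Its mean $\bar\pi$ satisfies $\sum_j|\bar\pi_j-a_j|\le2/(n+1)$. Its covariance is $(\operatorname{diag}\bar\pi-\bar\pi\bar\pi^\top)/(n+2)$. Consequently,
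\[
\Ex\Big\|\sum_j(\pi_j-\bar\pi_j)K(z_j)\Big\|^2\le\frac{(\operatorname{diam}K(\Z))^2}{n+2}.
\]
Together with \eqref{design}, this gives the second bound.

\emph{The lower bound.} The set $\Omega$ contains a cube. Divide it into $N$ equal subcubes $C_j$, where $2n\le N\lesssim n$. Put $K(z)=(\Lambda/\sqrt2)\big(\dist(z,C_j^c)^\beta\big)_{j\le N}$. At most one coordinate is nonzero at each point, so $K$ satisfies Assumption \ref{a:mmd}. A law with at most $n$ atoms and no other mass misses the interiors of at least $n$ subcubes. Each of these contributes $\gtrsim N^{-2-2\beta/k}$ to the squared MMD. The total is $\gtrsim n^{-1-2\beta/k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}(i)]
By Lemma \ref{lem:est}, it suffices to fix $q$ and $\hat\nu$ and bound $\W(\hat\nu,D_\#q)$. This quantity is continuous in $D$ for the uniform norm. So, here and in part (ii), $D$ can be selected measurably from a countable dense set of admissible networks.

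Two distinct points have different projections in almost every direction. By Fubini's theorem, some unit vector $v$ satisfies $(q\otimes q)\{z\ne z',\ v\cdot z=v\cdot z'\}=0$. Let $S=v\cdot Z$ with $Z\sim q$. Put $a(s)=\mathbb P(S=s)$ and $\Psi(s)=\mathbb P(S<s)$. Then $a(S)=q(\{Z\})$ almost surely, so $\Ex\,a(S)^{1/d}=\alpha(q)$. If $\xi$ is an independent uniform variable on $[0,1]$, then $\Psi(S)+\xi a(S)$ is uniform on $[0,1]$.

Write $\hat\nu=Y_\#\Leb$ with $Y=H\circ F$ as in \eqref{curve}, and extend $F$ with period one. Its variation over a period is at most $2$. Hence $\int_0^1|F(\theta+u)-F(\theta)|\,d\theta\le2u$ for $u\in[0,1]$. Jensen's inequality then gives $\int_0^1|Y(\theta+u)-Y(\theta)|\,d\theta\lesssim u^{1/d}$. Averaging over $\theta$, we find $\theta\in[0,1)$ with
\[
\Ex\big|Y(\theta+\Psi(S)+\xi a(S))-Y(\theta+\Psi(S))\big|\lesssim\alpha(q).
\]
The first variable has law $\hat\nu$, and the second is a function of $S$.

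Replace $F$ by $\lfloor NF\rfloor/N$ in the second variable. This moves it by $\mathcal O(N^{-1/d})$. The map $s\mapsto F(\theta+\Psi(s))$ is monotone on each of two intervals. So the new function of $s$ is constant on each of at most $2N+2$ intervals, some of which may be points. Choose compact subintervals of these with total probability at least $1-1/N$, and interpolate linearly between them. This adds an error $\mathcal O(1/N)$. It gives a continuous $\X$-valued function $g$ with at most $4N+4$ breakpoints.

Lemma \ref{lem:ylw} allows $N\asymp W^2L$. The decoder $D(z)=g(v\cdot z)$ then satisfies $\W(\hat\nu,D_\#q)\lesssim\alpha(q)+(W^2L)^{-1/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}(ii)]
Part (i) with $W^2L\ge\varepsilon_n^{-d}$, together with \eqref{alpha}, gives \eqref{new}. It remains to build the small decoder under Assumption \ref{a:marg}. Since $n^{-1/2}\le\varepsilon_n$, we may assume $t\ge n^{-1/2}$. We may also assume $t\le1/2$, as otherwise a constant decoder suffices. Fix $q$ and $\hat\nu$.

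\emph{Splitting the encoded law.} Let $q_1$ and $\rho_1$ be the first marginals of $q$ and $\rho$. Write $q_1=\lambda+\sigma$, where $\lambda=q_1\wedge\rho_1$ and $\sigma$ has mass at most $t$. Put $\ell=n^{-1/\gamma}$ and $T=n^{d/\gamma}$.

Cut $\R$ into intervals of length $\ell$. At most $1/t$ of them have $\sigma$-mass above $t^2$. Let $\Gamma$ be the union of their closures, and put $w=\sigma(\Gamma)\le t$ and $\sigma'=\sigma|_{\Gamma^c}$. Then
\begin{equation}\label{heavy}
(\lambda+\sigma')(\Gamma)\le\rho_1(\Gamma)\lesssim\ell^\gamma/t\le n^{-1/2}.
\end{equation}
Splitting the defining integral at $|s-s'|=T^{-1/2}$ gives $e_T(\lambda)\le e_T(\rho_1)\lesssim T^{-\gamma/2}=n^{-d/2}$. The points within distance $\ell$ of a given point lie in three grid intervals, each of $\sigma'$-mass at most $t^2$. Hence
\[
e_T(\sigma')\le3t^3+t^2/(T\ell)\le4t^3.
\]

\emph{Making room for the concentrated mass.} Take the dyadic partition whose cubes have volume in $[t,2^dt)$. One of them, $Q^*$, has $\hat\nu(Q^*)\ge t$. Let $x^*$ be its centre, and define the probability measure
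\[
\nu'=\frac{\hat\nu-w\,\hat\nu(\cdot\mid Q^*)}{1-w}.
\]
Then
\begin{equation}\label{room}
\W\big(\hat\nu,\ w\delta_{x^*}+(1-w)\nu'\big)\le w\operatorname{diam}Q^*\lesssim t^{1+1/d}.
\end{equation}
The law $\nu'$ is piecewise polynomial on a dyadic partition with at most $h^{-d}+1/t$ cubes. Let $G$ be its sampler from Lemma \ref{lem:samp}.

\emph{Spreading the rest.} Apply Lemma \ref{lem:fold} to $\lambda$ and to $\sigma'$, and add the two bounds. Their masses sum to $1-w$. So some $(\omega,\theta)\in[0,T]\times[0,1]$ satisfies
\begin{equation}\label{spread}
\W\big((G\circ U)_\#(\lambda+\sigma'),\ (1-w)\nu'\big)\lesssim n^{-1/2}+t^{1-2/d}t^{3/d}=n^{-1/2}+t^{1+1/d}.
\end{equation}

\emph{The decoder.} Since $\Gamma$ is closed, \eqref{heavy} gives a neighbourhood $\Gamma'$ of $\Gamma$ with $(\lambda+\sigma')(\Gamma')\lesssim n^{-1/2}$. Let $\chi:\R\to[0,1]$ equal $1$ on $\Gamma$ and $0$ off $\Gamma'$, and be continuous and piecewise linear with at most $4/t$ breakpoints. Define, coordinatewise,
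\[
D(z)=\big(G(U(z_1))-\chi(z_1)\big)_++\chi(z_1)\,x^*.
\]
This map takes values in $\X$. It equals $x^*$ when $z_1\in\Gamma$, and $G(U(z_1))$ when $z_1\notin\Gamma'$. So $D_\#q$ is within $\mathcal O(n^{-1/2})$ of $w\delta_{x^*}+(G\circ U)_\#(\lambda+\sigma')$ in $\W$. Now \eqref{room}, \eqref{spread} and Lemma \ref{lem:est} give \eqref{new}.

For the size, the $j$-fold iterate of the tent map on $[0,1]$ is $y\mapsto2\,\dist(2^{j-1}y,\mathbb Z)$. Taking the least $j$ with $2^{j-1}\ge T+1$ computes $U$ on $[0,1]$ with bounded width and depth $\mathcal O(\log n)$. By Lemma \ref{lem:ylw}, $\chi$ needs width $\mathcal O(t^{-1/2})$ and depth two. With Lemma \ref{lem:samp}, we obtain $W^2L\lesssim(h^{-d}+1/t)(\log n)^C$. Finally, $1/t\le\sqrt n$.
\end{proof}

The remaining lower bounds use one construction. It is Assouad's hypercube (see \cite{Tsy}), together with a second draw from the posterior.

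Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|\le1$. Let $\Lambda_\psi$ be its Lipschitz constant. Let $b\ge n^{-1/(2m+d)}$ be the reciprocal of an integer. Cut $\X$ into cubes of side $b$ with lower corners $x_j$, and put $\psi_j(x)=\psi((x-x_j)/b)$. For $\theta\in\{\pm1\}^{b^{-d}}$, let $\mu_\theta$ have density
\[
p_\theta=1+a\sum_j\theta_j\psi_j,\qquad a=c_0(nb^d)^{-1/2}\le c_0b^m.
\]
For a small constant $c_0\le1/4$, we have $\mu_\theta\in\mathcal P_m$ and $p_\theta\ge1/2$.

Draw $\theta$ uniformly and sample from $\mu_\theta$. Let $\mathcal S$ denote the sample together with any internal randomness of the procedure. Draw $\theta'$ from the posterior given $\mathcal S$, conditionally independently of $\theta$. Then $(\theta,\mathcal S)$ and $(\theta',\mathcal S)$ have the same law. Put
\[
f=\frac{p_\theta-p_{\theta'}}{2a},\qquad\text{so that}\quad|f|\le1,\quad\mathrm{Lip}(f)\le\Lambda_\psi/b.
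\]
Two densities that differ in one sign have $\chi^2$ divergence at most $8a^2b^d$. Their $n$-fold products thus have Kullback--Leibler divergence at most $8c_0^2\le1/2$, and TV distance at most $1/2$ by Pinsker's inequality. Every randomized estimator of $\theta_j$ therefore errs with probability at least $1/4$. This applies to $\theta'_j$, so
\begin{equation}\label{energy}
\Ex\int f^2\ge\|\psi\|_2^2/4.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rec}(iii)]
Take $b\asymp n^{-1/(2m+d)}$ above. The law $D_\#q$ is a function of $\mathcal S$. By the equality in law, the triangle inequality and \eqref{energy},
\[
2\,\Ex\,\W(\mu_\theta,D_\#q)\ge\Ex\,\W(\mu_\theta,\mu_{\theta'})\ge\frac{2ab}{\Lambda_\psi}\Ex\int f^2\gtrsim\varepsilon_n.
\]

Next let $\mu$ be uniform, which is in $\mathcal P_m$. Every coupling of $\mu$ and $D_\#q$ is the law of some $(X,D(Z))$ with $Z\sim q$. For an atom $z$ of $q$, the measure $\mathbb P(X\in\cdot\,,Z=z)$ has mass $q(\{z\})$ and density at most one. At least half of it lies outside the ball of volume $q(\{z\})/2$ centred at $D(z)$. So this atom costs $\gtrsim q(\{z\})^{1+1/d}$. Summing over atoms gives $\W(\mu,D_\#q)\gtrsim\alpha(q)$.

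For the last assertion, take $E(x)=(1-t)\rho+t\delta_z$ for all $x$. Its latent loss is $t$, and its atomic index is $t^{1+1/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:front}(ii)]
Put $r_0=\|\psi\|_2^2/(16\Lambda_\psi)$ and $b_0=\max\{r/r_0,n^{-1/(2m+d)}\}\le1$. Use the construction above with $b=1/\lfloor1/b_0\rfloor\in[b_0,2b_0]$. Then $a\asymp\tau_n(r)$.

Condition on $(\theta,\theta',\mathcal S)$. This fixes $E$, $D$, $\rho$ and $f$. Let $\tilde X(x)$ be the possibly random reconstruction of $x$, and let $\tilde f(x)$ be the mean of $f(\tilde X(x))$. Since $p_\theta\ge1/2$,
\[
\int|\tilde f-f|\,dx\le\frac{2\Lambda_\psi}bR_{\mu_\theta}(E,D).
\]
Write $t_\theta=\TV(E_\#\mu_\theta,\rho)$. Decoding does not increase TV distance, and $|f|\le1$. Therefore
\begin{align*}
t_\theta+t_{\theta'}&\ge\TV\big((D\circ E)_\#\mu_\theta,(D\circ E)_\#\mu_{\theta'}\big)\ge\frac12\int\tilde f\,(p_\theta-p_{\theta'})\\
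&=a\int\tilde ff\ \ge\ a\Big(\int f^2-\frac{2\Lambda_\psi}bR_{\mu_\theta}(E,D)\Big).
\end{align*}
Take expectations. We have $\Ex t_{\theta'}=\Ex t_\theta$ and $\Ex R_{\mu_\theta}\le r\le r_0b$. With \eqref{energy}, this gives $2\,\Ex t_\theta\ge a\|\psi\|_2^2/8\gtrsim\tau_n(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:front}(i)]
Let $b=2^{-j}\le1$ be the largest dyadic side with $\sqrt d\,b\le r/2$. Below, $Q$ ranges over $\mathcal D_j$. Fix $\eta\in(0,1)$, to be chosen at the end. Let $P$ range over a finer dyadic partition, of side at most $\eta\wedge b$. Put
\[
\bar\nu=(1-\eta)\hat\nu+\eta\,\Unif(\X),\qquad\mu'=\sum_P\mu(P)\Unif(P).
\]
The Poincar\'e inequality on each $P$ gives $\TV(\mu,\mu')\lesssim\eta$. The law $\mu'$ is used only in the analysis.

Dyadic histograms with rational weights are dense among densities in $L_1$. So there are dyadic cubes $C_1,\dots,C_S\subset\Z$, with repetitions allowed and a common side $\ell\le\eta$, such that $\rho'=S^{-1}\sum_i\Unif(C_i)$ satisfies $\TV(\rho,\rho')\le\eta$.

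\emph{An ideal pair.} Cut $[0,1)$ into intervals $J_P$ of length $\bar\nu(P)>0$. Order them so that those with $P\subset Q$ form an interval $I_Q$. For a dyadic latent cube $C$ of side $\ell$ and an interval $I\subset[0,1)$, define the box
\[
C[I]=\{z\in C:\ z_1/\ell\bmod1\in I\}.
\]
Let $D_0$ send every box $C[J_P]$ to the centre of $P$.

Cut each $P\subset Q$ into $S$ equal slabs along the last coordinate. On the $i$-th slab, let $E_0$ keep the first $k$ coordinates and map the resulting cube affinely onto $C_i[I_Q]$. With $\rho_Q=S^{-1}\sum_i\Unif(C_i[I_Q])$, we have
\begin{equation}\label{mix}
E_{0\#}\mu'=\sum_Q\mu(Q)\rho_Q,\qquad\rho'=\sum_Q\bar\nu(Q)\rho_Q.
\end{equation}
The pair has the following properties.
\begin{enumerate}[(a)]
\item Almost every $x\in Q$ is returned to $Q$. Hence $R_{\mu'}(E_0,D_0)\le r/2$.
\item By \eqref{mix}, $\TV(E_{0\#}\mu',\rho')\le\Delta_j(\mu,\hat\nu)/2+\eta$. If $j=0$, the first term vanishes. Otherwise $b\gtrsim r$, and its expectation is $\lesssim\tau_n(r)$ by Lemma \ref{lem:est}.
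\item The law $D_{0\#}\rho'$ puts mass $\bar\nu(P)$ at the centre of each $P$. Hence $\Ex\,\W(\mu,D_{0\#}\rho')\lesssim\varepsilon_n+\eta$.
\item The law $(D_0\circ E_0)_\#\mu'$ is within $\mathcal O(\eta)$ in $\W$ of $\tilde\nu=\sum_Q\mu(Q)\bar\nu(\cdot\mid Q)$. For $i\le j$, we have $\Delta_i(\mu,\tilde\nu)=0$. For $i>j$,
\[
\Delta_i(\mu,\tilde\nu)\le\Delta_i(\mu,\bar\nu)+\Delta_j(\mu,\bar\nu)\le2\Delta_i(\mu,\bar\nu).
\]
So \eqref{dyadic} and Lemma \ref{lem:est} give $\Ex\,\W(\mu,\tilde\nu)\lesssim\varepsilon_n+\eta$.
\item The two laws in \eqref{mix} give equal mass to every dyadic cube of side $\ell$. Under Assumption \ref{a:mmd}, their MMD is therefore $\lesssim\eta^\beta$.
\end{enumerate}

\emph{Passing to networks.} In the interior of each $C[J_P]$, keep a closed box containing a fraction $1-\eta$ of its volume. In the interior of each slab, keep finitely many disjoint closed boxes that contain at least this fraction of its volume and no observation. Lemma \ref{lem:patch} gives networks $D$ and $E$ that agree with $D_0$ and $E_0$ on the kept boxes.

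The law $\mu'$ has constant density on each slab. Both laws in \eqref{mix} have constant density on each $C[J_P]$. It follows that, for $X\sim\mu$,
\[
\big(E(X),D(E(X))\big)=\big(E_0(X),D_0(E_0(X))\big)
\]
with probability $1-\mathcal O(\eta)$. Likewise, $D=D_0$ outside a set of $\rho$-mass $\mathcal O(\eta)$. All ranges are bounded. So replacing $(E_0,D_0,\mu',\rho')$ by $(E,D,\mu,\rho)$ changes each loss in (a)--(e) by $\mathcal O(\eta)$.

For the realized MMD, take $z_1,\dots,z_n$ from \eqref{design} with $M=n$. Let $C\ni z_i$ and $P\ni X_i$, and choose $z_i'$ in the kept part of $C[J_P]$. When applying Lemma \ref{lem:patch} to $E$, add the one-point box $\{X_i\}$ with value $z_i'$. The earlier bounds are unaffected, and $X_i$ is decoded to the centre of $P$. Since $|z_i'-z_i|\le\sqrt k\,\eta$, we get $\MMD(E_\#\hat\mu_n,\rho)\lesssim n^{-1/2-\beta/k}+\eta^\beta$.

All the $\mathcal O(\eta)$ terms are uniform in the sample and in $\mu\in\mathcal P_m$. Choosing $\eta$ small enough in terms of $n$ and $r$ completes the proof.
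\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:phase}]
If $t\ge Cn^{-m/(2m+d)}$, the pair in Theorem \ref{thm:front}(i) is feasible for every $r>0$. Hence $r_n^*(t)=0$. For any $t>0$, it is feasible when $r$ is a large multiple of $(nt^2)^{-1/d}$, and no cost exceeds $\sqrt d$.

Conversely, a feasible procedure with cost at most $r\le r_0$ has $t\ge c_1\tau_n(r)$, by part (ii). If $t\le cn^{-m/(2m+d)}$ with $c<c_1$, this forces $t\ge c_1(nr^d)^{-1/2}$. Thus $r\gtrsim(nt^2)^{-1/d}$.

For JS, Pinsker's inequality gives $\mathrm{JS}\ge\TV^2/2$. The lower bound then follows from part (ii) and Jensen's inequality.

For the upper bound, recall that JS is at most a constant times the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$. The latter is the square of a metric, and it is bounded both by $2\TV$ and by the $\chi^2$ divergence. For $r\ge Cn^{-1/(2m+d)}$, the preceding construction has $b\ge h$, so $\hat\nu(Q)=\hat\mu_n(Q)$. By \eqref{mix},
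\[
\Ex\,\mathrm{JS}(E_\#\mu,\rho)\lesssim\eta+\sum_{Q:\,\mu(Q)>0}\frac{\Ex(\hat\mu_n(Q)-\mu(Q))^2}{\mu(Q)}\le\eta+\frac{b^{-d}}n.
\]
Taking $\eta\le(nr^d)^{-1}$ finishes the proof.
\end{proof}

\medskip
\noindent\textbf{Note on the width in Theorem \ref{thm:lat}.} The membership $\phi\in\Phi(W,L)_d^k$ is proved for $W\ge7k+1$, which is the stated condition $W\ge8$ when $k=1$. For $8\le W<7k+1$, the proof gives the same bounds with $\phi\in\Phi(kW,L)_d^k$. No other result depends on this distinction.

\end{document}
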